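# Sharp Bounds on the Conjugation Gain in the Semidefinite Relaxation of Beamformed Alamouti Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the beamformed Alamouti amplify-and-forward scheme, the relays forward both the received signal and its complex conjugate. For multigroup multicasting, the semidefinite relaxation (SDR) of the resulting max-min signal-to-interference-plus-noise ratio (SINR) problem has a value $v_2$ that is at least the value $v_1$ of the SDR for ordinary relay beamforming. In this paper, we determine how much larger it can be. For a MIMO relay, we prove that $v_2\le v_1+\sqrt{v_1(1+v_1)}$ and that this is sharp at every SINR level. Hence conjugation raises the SDR rate $\log_2(1+v)$ by less than one bit, and one bit is the best constant. For a MIMO relay with $L$ antennas, $G\ge2$ groups and constraints on its transmit covariance, we further prove $v_2/v_1\le1+\frac12\min\{L,G/\sqrt{G-1}\}$, which is asymptotically tight. For $L\ge2$, the constant $1+L/2$ is exact if and only if $\mathbb C^L$ contains $L^2$ equiangular lines. We also characterize the first-hop channels for which a MIMO relay never gains; they include all two-group channels. In contrast, for distributed relays the gain is unbounded already with three relays and two groups.

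**Index terms**—MIMO relay network, distributed relay network, multigroup multicast, SDR, completely positive maps, equiangular lines.

## I. Introduction

Amplify-and-forward (AF) relays offer a simple way to connect sources and users that have no direct link. When several sources serve several multicast groups, the relay weights are commonly chosen to maximize the worst user's SINR under power constraints. If the relays share their received signals, they form a *MIMO relay* and may apply any weighting matrix. Otherwise they form a *distributed relay*, and the matrix is diagonal. The design problem for this beamformed (BF) AF scheme is NP-hard in general, and SDR is the standard tool for both approximating it and benchmarking it [1], [2].

Wu, So, Pan and Ma [1] studied the beamformed Alamouti (BFA) AF scheme in this setting. It has a second weighting matrix, which acts on the conjugate of the received signal. Without relays, Alamouti coding improves the rounding but leaves the relaxation unchanged [3]. With relays, the second matrix sees conjugated first-hop channels, and the relaxation itself changes. It is shown in [1] that the new value $v_2$ is at least the old value $v_1$, with equality for a single group; see also [4] for single-group distributed relays. The analysis in [1] then concerns the loss incurred in rounding.

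In this paper, we ask how large $v_2/v_1$ can be. We call this ratio the *conjugation gain*. It is the part of the advantage of BFA AF that no better algorithm for BF AF could recover. To our knowledge, it has not been bounded for more than one group. For a MIMO relay, we find the exact worst-case relation between $v_1$ and $v_2$ (Theorem 1). Under covariance constraints, we also find a formula for the worst case over all second hops (Theorem 2) and the growth of the gain with the network size (Theorem 3). For distributed relays, we show that $v_1$ places no upper limit on $v_2$ (Proposition 2).

Our starting point is that, for a MIMO relay, the first relaxation optimizes over completely positive maps, while the second may also use the transposition. Several ideas from quantum information then become available. The best completely positive approximation of the transposition on all pure states was found in [5] and related to 2-designs in [6]. Schur products of Gram matrices describe transformations between finite sets of states [7], and cyclic products of inner products witness that such a set is not real [8]. One of our maps is built from the pretty good measurement. Two of our inequalities have the same form as the bounds of Barnum and Knill [9] and Renes [10] on its average success probability. The relay problem requires semidefinite domination for every source at once, and this is what we establish.

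The paper is organized as follows. Section II describes the model. Section III states the main results, and Section IV treats two cases that behave differently. Section V gives examples, and Section VI concludes. The proofs of the main results are in the Appendix.

We write $(\cdot)^*$, $(\cdot)^T$ and $(\cdot)^H$ for the conjugate, transpose and conjugate transpose. The symbols $\bullet$, $\odot$ and $\otimes$ denote the trace inner product, the element-wise product and the Kronecker product. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. A map is *completely positive* (CP) if it has the form $Y\mapsto\sum_rV_rYV_r^H$.

## II. System Model and the Two Relaxations

### A. The AF Schemes

There are $G$ sources and $L$ single-antenna relays. The relays receive $r=\sum_kf_ks_k+n$, where the independent symbols $s_k$ have unit power and the noise has diagonal covariance $\Sigma\succ0$. Put $F=[f_1,\dots,f_G]$ and $R=FF^H+\Sigma$. Every group has at least one user. User $i$ of group $k$ has channel $g_{k,i}$ and unit noise power. Other source and user noise powers can be absorbed into the channels, which we assume nonzero.

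In BF AF, the relays send $V_1r$. In BFA AF, they send $V_1r(1)-V_2r(2)^*$ and $V_1r(2)+V_2r(1)^*$ in two consecutive slots. With $\Phi(Y)=V_1YV_1^H+V_2Y^TV_2^H$, the SINR derived in [1] is

$$
\frac{g_{k,i}^H\Phi(f_kf_k^H)g_{k,i}}{g_{k,i}^H\Phi(R-f_kf_k^H)g_{k,i}+1}.\tag{1}
$$

SDR replaces $\mathrm{vec}(V_p)\mathrm{vec}(V_p)^H$ by a positive semidefinite matrix, that is, by a sum of such terms. For a MIMO relay, the two relaxations of [1] therefore maximize the smallest of the ratios (1) over the following maps:

- (R1SDR), with value $v_1$: $\Phi$ is CP.
- (R2SDR), with value $v_2$: $\Phi(Y)=\Phi_1(Y)+\Phi_2(Y^T)$, where $\Phi_1,\Phi_2$ are CP.

For distributed relays, all the matrices $V_r$ in these maps must be diagonal.

### B. Generalized Power Constraints

We allow finitely many constraints of two kinds, each with $Q\succeq0$ and $b>0$.

1) *Covariance constraints* $Q\bullet\Phi(R)\le b$. These cover total power, per-relay power, and the full interference power received by a primary user.

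2) *Signal-only constraints* $Q\bullet\Phi(FF^H)\le b$. These disregard the forwarded noise. The interference temperature constraints in [1] are of this kind.

A total power constraint $\mathrm{Tr}\,\Phi(R)\le b$ is always present, so the optima are attained.

### C. A Normalized Formulation for the MIMO Relay

Write $a_k=R^{-1/2}f_k=\sqrt{\kappa_k}\,x_k$ with $\|x_k\|=1$, and put

$$
E_k=x_kx_k^H,\qquad A_k=\kappa_kE_k,\qquad S=\sum_kA_k\prec I,\qquad X=[x_j^Hx_k]_{j,k}.
$$

Every family of nonzero vectors with $S\prec I$ occurs: take $\Sigma=I$ and $f_k=(I-S)^{-1/2}a_k$.

Replacing $\Phi$ by $\Phi(R^{1/2}\,\cdot\,R^{1/2})$ preserves both classes of maps. The two kinds of constraints now involve $\Phi(I)$ and $\Phi(S)$, respectively. Moreover, $t_p=v_p/(1+v_p)$ is the maximum, over the corresponding class, of

$$
t(\Phi)=\min_{k,i}\frac{g_{k,i}^H\Phi(A_k)g_{k,i}}{g_{k,i}^H\Phi(I)g_{k,i}+1}.
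$$

All our maps preserve the semidefinite order, and $A_k\preceq\kappa_kI$. Hence

$$
0<t_1\le t_2\le\min_k\kappa_k<1,\qquad \frac{v_2}{v_1}=1+\frac{t_2/t_1-1}{1-t_2}.\tag{2}
$$

## III. The Conjugation Gain in MIMO Relay Networks

We address three questions.

1) Given $v_1$, how large can $v_2$ be?
2) Which property of the first hop creates the gain?
3) How does the gain grow with $L$ and $G$?

### A. The Exact Relation Between the Two Values

**Theorem 1.** *Consider MIMO relay networks with constraints of either kind.*

*a) We always have $t_1\ge t_2^2$. Equivalently,*

$$
v_2\le v_1+\sqrt{v_1(1+v_1)}.
$$

*In particular, $\log_2(1+v_2)-\log_2(1+v_1)\le\log_2(1+t_2)<1$.*

*b) For every $t\in(0,1)$ and $\epsilon>0$, there is a network with $t_2=t$ and $t_1\le t^2+\epsilon$. It has one user per group and only a total power constraint, and an actual BFA AF scheme attains $v_2$.*

The proof is in Appendix B. Letting $\epsilon\to0$ and then $t\to1$ shows that one bit cannot be replaced by a smaller constant. Thus the worst-case gain tends to 3 dB at high SINR, whereas at low SINR $v_2$ can be about $\sqrt{v_1}$.

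*Remark 1:* Our upper bounds compare the two relaxations and do not include rounding losses. Our lower bounds on the gain also hold for the unrelaxed schemes, because every example uses a single matrix $V_2$.

### B. Dependence on the First Hop

Define the following semidefinite program of size $G$, which involves only the first hop:

$$
\beta(X)=\min\Big\{\max_kB_{kk}:\ B\succeq0,\ \ B\odot X\succeq X^T\Big\}.\tag{3}
$$

The matrix $B=GI$ is feasible, and comparing diagonals gives $\beta(X)\ge1$.

**Theorem 2.** *Fix the first hop $(F,\Sigma)$ of a MIMO relay network.*

*a) The supremum of $t_2/t_1$ over all users and all covariance constraints equals $\beta(X)$. One user per group and a total power constraint suffice to approach it.*

*b) We have $v_1=v_2$ for all users and all constraints of either kind if and only if $\Omega^HF^H\Sigma^{-1}F\Omega$ is real for some diagonal unitary $\Omega$.*

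The proof is in Appendix C.

*Remark 2:* Let $H=F^H\Sigma^{-1}F$. The condition in b) always holds when $G\le2$ or $L=1$. This extends the single-group equality of [1] for MIMO relays to two groups. For $G\ge3$ and $L\ge2$, the condition forces the nonzero polynomial $\mathrm{Im}(H_{12}H_{23}H_{31})$ to vanish. Almost every first hop then has a strict gain for some second hop.

### C. Dependence on the Network Size

Let $\Gamma(L,G)$ be the supremum of $v_2/v_1$ over MIMO relay networks with covariance constraints, at most $L$ relays and at most $G$ groups. A *SIC* in $\mathbb C^L$ is a family of $L^2$ unit vectors with $|x_j^Hx_k|^2=1/(L+1)$ for $j\ne k$; equivalently, it is a set of $L^2$ equiangular lines.

**Theorem 3.** *Let $L,G\ge2$.*

*a) We have*

$$
\Gamma(L,G)\le1+\frac12\min\Big\{L,\frac{G}{\sqrt{G-1}}\Big\}.
$$

*b) If $L$ is a prime power, then $\Gamma(L,L^2+L)\ge1+\frac L2-\frac1{2L}$. Consequently, $\Gamma(L,G)=(\frac12+o(1))\min\{L,\sqrt G\}$ as $\min\{L,G\}\to\infty$.*

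*c) The equality $\sup_G\Gamma(L,G)=1+L/2$ holds if and only if $\mathbb C^L$ contains a SIC. In that case, $\Gamma(L,L^2)=1+L/2$.*

The proof is in Appendix D.

*Remark 3:* The existence of SICs in every dimension is Zauner's conjecture [11]. A proof has recently been announced; see the account in [15]. Granting it, the worst-case gain is exactly $1+L/2$ for every $L\ge2$. Theorem 3 itself does not rely on that announcement.

## IV. Special Cases with Larger Gains

### A. MIMO Relays with Signal-Only Constraints

Theorem 1 covers signal-only constraints, but the square-root law of Theorem 3 does not extend to them.

**Proposition 1.** *For MIMO relay networks with constraints of both kinds, $v_2/v_1\le1+\min\{L,G\}$. For $G=2L$, the supremum of $v_2/v_1$ is at least $L$.*

The proof is in Appendix E. Leaving the forwarded noise out of the interference constraints thus changes the worst-case order from $\min\{L,\sqrt G\}$ to $\min\{L,G\}$.

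### B. Distributed Relay Networks

**Proposition 2.** *For every $p\ge1$, there is a distributed relay network with three relays, two groups, three users and only a total power constraint, in which $v_2\ge p$ and $v_1\le8/p$.*

*Proof:* Let $\zeta=e^{2\pi\mathrm i/3}$, $z=(1,\zeta,\zeta^2)^T$ and $q=p^4$. Take $\Sigma=I$ and

$$
f_1=\sqrt p\,z,\quad f_2=\sqrt q\,\mathbf 1,\quad g_{1,1}=z^*,\quad g_{1,2}=z+z^*,\quad g_{2,1}=\mathbf 1,
$$

with power budget $3(p+q+1)$. The choice $V_1=0$, $V_2=I$ is feasible and cancels all interference. Its SINRs are $9p/4$, $9p/7$ and $9q/4$, so $v_2\ge p$.

A feasible point of (R1SDR) consists of matrices $\mathrm{Diag}(w_r)$ with $\sum_r\|w_r\|^2\le3$. Suppose its value is $v>0$, and let $u_n$ be the vector whose $r$th entry is $\sum_{\ell=0}^2\zeta^{n\ell}w_{r,\ell}$. User $(1,1)$ has signal power $p\|u_2\|^2\le9p$ and interference power $q\|u_1\|^2$. User $(1,2)$ has signal power $p\|u_0+u_2\|^2\le18p$ and interference power $q\|u_1+u_2\|^2$. Therefore

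$$
v\le p\|u_2\|^2\le2p\big(\|u_1\|^2+\|u_1+u_2\|^2\big)\le\frac{54p^2}{vq},
$$

which gives $v\le8/p$. ∎

By Remark 2, the same channels give no gain at all once the relays share their received signals.

## V. Numerical Examples

The table lists the limiting values, as $t_2\uparrow L/G$, for the networks of Lemma 3 in Appendix A. In these networks each user's channel is the conjugate of its source's direction. The values follow in closed form from Lemma 3, (6) and (9).

| Source directions | $L$ | $G$ | $v_1$ | $v_2$ | Gain | Bound in Theorem 3a) |
|---|---|---|---|---|---|---|
| SIC | 2 | 4 | 1/2 | 1 | 2 | 2 |
| SIC | 3 | 9 | 1/5 | 1/2 | 2.5 | 2.5 |
| SIC | 8 | 64 | 1/35 | 1/7 | 5 | 5 |
| Conference frame | 4 | 8 | 2/5 | 1 | 2.5 | 2.512 |

In the last row, $X=I+\mathrm iC/\sqrt7$, where $C$ is a skew-symmetric conference matrix of order 8. Then $\|X\odot X\|=8/7$. This example also shows that $G/\sqrt{G-1}$ cannot be replaced by $\sqrt G$ in Theorem 3a).

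## VI. Conclusions

We have quantified the difference between the two relaxations in BFA AF relaying. For a MIMO relay it is less than one bit of SDR rate, and it vanishes for two groups. Under covariance constraints, the worst-case SINR ratio grows as $\frac12\min\{L,\sqrt G\}$. For distributed relays, conjugation can change which interference patterns can be cancelled, and the gain is unbounded. These are worst-case results; the typical gain under fading remains to be determined.

## Appendix

### A. Three Lemmas

**Lemma 1.** *Let $\Lambda$ be CP with $\Lambda(I)\preceq I$ and $\Lambda(E_k)\succeq cE_k^T$ for all $k$. If signal-only constraints are present, assume also that $\Lambda(S)\preceq S^T$. Then $t_1\ge ct_2$.*

*Proof:* Since $\Lambda(E_k)\preceq I$, we have $c\le1$. Let $\Phi(Y)=\Phi_1(Y)+\Phi_2(Y^T)$ be optimal for (R2SDR). The map $\Phi'=\Phi_1+\Phi_2\circ\Lambda$ is CP. It satisfies $\Phi'(I)\preceq\Phi(I)$, $\Phi'(A_k)\succeq c\Phi(A_k)$ and, when required, $\Phi'(S)\preceq\Phi(S)$. So it is feasible and $t(\Phi')\ge ct_2$. ∎

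**Lemma 2.** *Let $x_1,\dots,x_G\in\mathbb C^L$ be unit vectors, and let $\beta=\beta(X)$.*

*1) The largest $c$ for which some CP map satisfies $\Lambda(I)\preceq I$ and $\Lambda(E_k)\succeq cE_k^T$ for all $k$ is $1/\beta$.*

*2) There are probabilities $p_k$, vectors $y_k$ with $y_k^Hx_k^*=1$, and a matrix $D\succeq0$ of trace one such that*

$$
\sum_kp_k\,y_k^H\Lambda(E_k)y_k\le\beta^{-1}D\bullet\Lambda(I)\quad\text{for every CP map }\Lambda.\tag{4}
$$

*Proof:* 1) Write an optimal $B$ in (3) as the Gram matrix of vectors $b_k$, so that $\|b_k\|^2\le\beta$. The vectors $b_k\otimes x_k$ have Gram matrix $B\odot X$, and the vectors $x_k^*$ have Gram matrix $X^T$. Since $B\odot X\succeq X^T$, there is a contraction $C$ with $C(b_k\otimes x_k)=x_k^*$. The map $\Lambda(Y)=C(I\otimes Y)C^H$ then achieves $c=1/\beta$, because $I\succeq b_kb_k^H/\beta$.

Conversely, every CP map with $\Lambda(I)\preceq I$ has this form, with the contraction $C=[V_1,V_2,\dots]$. Put $C_k=C(I\otimes x_k)$. If $C_kC_k^H\succeq cE_k^T$ with $c>0$, then $x_k^*=C_kb_k=C(b_k\otimes x_k)$ for some $b_k$ with $\|b_k\|^2\le1/c$. The Gram matrix of the $b_k$ is feasible in (3), so $\beta\le1/c$.

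2) The maximization in 1) is a semidefinite program in $c$ and $\sum_r\mathrm{vec}(V_r)\mathrm{vec}(V_r)^H$. It is strictly feasible at $c=0$, $\Lambda(Y)=\mathrm{Tr}(Y)I/(2L)$. Strong duality gives $Y_k\succeq0$ and $D\succeq0$ with $\sum_kY_k\bullet E_k^T=\mathrm{Tr}\,D=1$ and

$$
\sum_kY_k\bullet\Lambda(E_k)\le\beta^{-1}D\bullet\Lambda(I)\quad\text{for every CP map }\Lambda.
$$

Put $p_k=Y_k\bullet E_k^T$. Let $y_k=Y_kx_k^*/p_k$ if $p_k>0$, and $y_k=x_k^*$ otherwise. The Cauchy–Schwarz inequality gives $p_ky_ky_k^H\preceq Y_k$, and (4) follows. ∎

**Lemma 3.** *Suppose that $\sum_kE_k=(G/L)I$ and $0<t<L/G$. There is a MIMO relay network with one user per group and only a total power constraint, in which a BFA AF scheme attains $t_2=t$ and*

$$
t_1\le\frac LG\,\|X\odot X\|\,t.
$$

*Proof:* Choose $\kappa<L/G$ and $p>0$ with $\kappa p/(p+1)=t$. Take $a_k=\sqrt\kappa\,x_k$, $g_k=x_k^*$ and the constraint $\mathrm{Tr}\,\Phi(I)\le Lp$. The map $\Phi(Y)=pY^T$ has value $t$.

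For any feasible $\Phi$, put $q=\mathrm{Tr}\,\Phi(I)/L\le p$. Then $\sum_kg_k^H\Phi(I)g_k=Gq$. A minimum of ratios is at most the ratio of the sums, so

$$
t(\Phi)\le\frac{\kappa\sum_kg_k^H\Phi(E_k)g_k}{G(q+1)}.
$$

The sum in the numerator is at most $Gq$, which proves $t_2=t$. If $\Phi$ is CP, the sum equals

$$
\sum_{r,k}|x_k^TV_rx_k|^2\le\|X\odot X\|\sum_r\|V_r\|_F^2=\|X\odot X\|\,Lq,
$$

because the vectors $x_k\otimes x_k$ have Gram matrix $X\odot X$. This gives the bound on $t_1$. ∎

### B. Proof of Theorem 1

*Step 1:* Consider the CP map

$$
\Lambda(Y)=\sum_j(a_j^HYa_j)E_j^T.\tag{5}
$$

It satisfies $\Lambda(S)\preceq\Lambda(I)=S^T\preceq I$. Keeping only the term $j=k$ and using (2), we get $\Lambda(E_k)\succeq\kappa_kE_k^T\succeq t_2E_k^T$. Lemma 1 gives $t_1\ge t_2^2$. The other statements in a) follow from

$$
\frac{\sqrt{t_1}}{1-\sqrt{t_1}}=v_1+\sqrt{v_1(1+v_1)},\qquad\frac{1+v_2}{1+v_1}=\frac{1-t_1}{1-t_2}.
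$$

*Step 2:* Let $G$ be odd, let $\mathcal K\subset\mathbb Z_G$ have size $L$, and put $x_k=L^{-1/2}(e^{2\pi\mathrm ik\ell/G})_{\ell\in\mathcal K}$. Then $\sum_kE_k=(G/L)I$. The matrix $X\odot X$ is circulant, with eigenvalues $G\nu(s)/L^2$, where

$$
\nu(s)=\#\{(\ell,m)\in\mathcal K^2:\ell+m=s\}.
$$

If $t<L/G$, Lemma 3 yields a network with $t_2=t$ and $t_1\le t\max_s\nu(s)/L$.

*Step 3:* Fix $\rho$ with $t<\rho<\min\{1,t+\epsilon\}$. Put each element of $\mathbb Z_G$ in $\mathcal K$ independently with probability $\rho$. The involution $\ell\mapsto s-\ell$ has one fixed point and $(G-1)/2$ disjoint pairs. So $\nu(s)$ is within one of twice a binomial variable with parameters $(G-1)/2$ and $\rho^2$.

By Hoeffding's inequality and a union bound, with probability tending to one we have $L=\rho G+O(G^{2/3})$ and $\max_s\nu(s)=\rho^2G+O(G^{2/3})$. For large $G$, therefore, some $\mathcal K$ satisfies $L/G>t$ and $\max_s\nu(s)/L<t+\epsilon$. This proves b). ∎

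### C. Proof of Theorem 2

*Step 1:* Lemmas 1 and 2 give $t_2/t_1\le\beta$. For the converse, take the data in (4) and put $D_\delta=D+\delta I$ with $\delta>0$. Give group $k$ the single user $g_k=\kappa_k^{-1/2}D_\delta^{-1/2}y_k$, and impose $\mathrm{Tr}\,\Phi(I)\le\epsilon(1+\delta L)$.

The map $\Phi(Y)=\epsilon D_\delta^{1/2}Y^TD_\delta^{1/2}$ is feasible and gives every user signal power $\epsilon$. Hence $t_2\ge\epsilon/(1+O(\epsilon))$. For a feasible CP map $\Phi$, apply (4) to $\Lambda=D_\delta^{-1/2}\Phi(\cdot)D_\delta^{-1/2}$ to get

$$
t(\Phi)\le\sum_kp_k\,g_k^H\Phi(A_k)g_k\le\beta^{-1}\mathrm{Tr}\,\Phi(I)\le\beta^{-1}\epsilon(1+\delta L).
$$

Letting $\epsilon,\delta\to0$ proves a).

*Step 2:* With $H=F^H\Sigma^{-1}F$, the Gram matrix of the $a_k$ is $F^HR^{-1}F=I-(I+H)^{-1}$. Thus $\Omega^HH\Omega$ is real exactly when $\Omega^HX\Omega$ is real.

Suppose this holds with $\Omega=\mathrm{Diag}(d_k)$. The families $(d_kx_k)$ and $(d_k^*x_k^*)$ have the same Gram matrix, so a unitary $U$ carries the first to the second. The map $\Lambda(Y)=UYU^H$ sends each $E_k$ to $E_k^T$, and hence $S$ to $S^T$. Lemma 1 gives $t_1=t_2$.

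*Step 3:* Conversely, if there is never a gain, then $\beta=1$ by a). For an optimal $B$, the positive semidefinite matrix $B\odot X-X^T$ has nonpositive diagonal, so it vanishes. Hence $B$ is the Gram matrix of unit vectors $b_k$ with $|b_j^Hb_k|=1$ whenever $X_{jk}\ne0$.

On each connected component of the graph of nonzero entries of $X$, we may therefore write $b_k=d_k^2b$ with $|d_k|=1$ and a common unit vector $b$. The equation $B_{jk}X_{jk}=X_{jk}^*$ then says that $d_j^*X_{jk}d_k$ is real. ∎

### D. Proof of Theorem 3

We proceed in five steps and write $t=t_2$. By Remark 2, we need only consider networks with at least two relays and two groups.

*Step 1: The bound in terms of $L$.* The approximate transposition of [5] is

$$
\Lambda_0(Y)=\frac{Y^T+\mathrm{Tr}(Y)I}{L+1}=\frac1{2(L+1)}\sum_{\ell,m}K_{\ell m}YK_{\ell m}^H,\qquad K_{\ell m}=e_\ell e_m^T+e_me_\ell^T.
$$

It is CP, with $\Lambda_0(I)=I$ and $\Lambda_0(E_k)\succeq2E_k^T/(L+1)$. Hence

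$$
t_2/t_1\le\beta(X)\le(L+1)/2.\tag{6}
$$

For larger $t$ we need a second map. Append nonzero vectors $a_j=\sqrt{\kappa_j}\,x_j$ to the family so that $\sum_jA_j=I$, and use the enlarged family in (5). Then $\Lambda(I)=I$, $\sum_j\kappa_j=L$, and

$$
(1-\kappa_k)a_k=\sum_{j\ne k}\sqrt{\kappa_j}\,(a_j^Ha_k)\,x_j.
$$

By Cauchy–Schwarz, $(1-\kappa_k)^2A_k\preceq(L-\kappa_k)\sum_{j\ne k}|a_j^Ha_k|^2E_j$. It follows that

$$
\Lambda(A_k)\succeq\Big(\kappa_k+\frac{(1-\kappa_k)^2}{L-\kappa_k}\Big)A_k^T=\frac{1+(L-2)\kappa_k}{L-\kappa_k}A_k^T.
$$

The last factor increases with $\kappa_k$, and $\kappa_k\ge t$ for $k\le G$. So Lemma 1 gives $t_2/t_1\le(L-t)/(1+(L-2)t)$. Substituting this and (6) into (2), we obtain

$$
\frac{v_2}{v_1}\le1+\frac{L-1}{\max\{2(1-t),\,1+(L-2)t\}}\le1+\frac L2.\tag{7}
$$

The second inequality holds because the two terms in the maximum cross at $t=1/L$.

*Step 2: The bound in terms of $G$.* Let $P_{jk}=X_{jk}^*/X_{jk}$, with $P_{jk}=1$ if $X_{jk}=0$. Then $P$ is Hermitian, has unimodular entries and unit diagonal, and satisfies $P\odot X=X^T$. Since $t\sum_kE_k\preceq S\preceq I$, we have $X^T\preceq I/t$. Thus, for $\mu\in[0,1]$, the matrix $P_\mu=\mu P+(1-\mu)I/t$ satisfies $P_\mu\odot X\succeq X^T$.

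Put $n=G-1$. The diagonal entries of $P_\mu$ all equal $m=\mu+(1-\mu)/t$, and those of $P_\mu^2$ all equal $s^2$, where $s=\sqrt{m^2+\mu^2n}$. Define

$$
B=\frac{(P_\mu+sI)^2}{4s}=P_\mu+\frac{(P_\mu-sI)^2}{4s}.
$$

Then $B\succeq0$ and $B\succeq P_\mu$, so $B$ is feasible in (3) by the Schur product theorem. Its diagonal entries equal $(m+s)/2$, the positive root of $b^2-mb-\mu^2n/4$. Taking $\mu=1$ gives

$$
t_2/t_1\le(1+\sqrt G)/2.\tag{8}
$$

If $t\ge1/\sqrt G$, then $\mu=2(1-t)/(nt^2+(1-t)^2)$ lies in $[0,1]$. Put $b_0=t/(t^2+(1-t)^2/n)$. Since $\mu=2(1-t)b_0/(nt)$ and $m=(1-\mu(1-t))/t$, we have

$$
b_0^2-mb_0-\frac{\mu^2n}4=b_0^2\Big(1+\frac{(1-t)^2}{nt^2}\Big)-\frac{b_0}t=0.
$$

So $b_0$ is the positive root, and $t_2/t_1\le b_0$. That is,

$$
t_1\ge t^2+\frac{(1-t)^2}{G-1}\qquad\text{if }t\ge1/\sqrt G.\tag{9}
$$

For $t\le1/\sqrt G$, (2) and (8) give $v_2/v_1\le1+\sqrt G/2$. For $t\ge1/\sqrt G$, put $z=Gt-1$. Then (2) and (9) give

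$$
\frac{v_2}{v_1}\le1+\frac{Gz}{z^2+G-1}\le1+\frac G{2\sqrt{G-1}}.
$$

The final bounds of Steps 1 and 2 increase with $L$ and $G$, so a) follows.

*Step 3: Lower bounds.* Let $\Pi$ be the projector onto the symmetric subspace of $\mathbb C^L\otimes\mathbb C^L$. Unit vectors form a *2-design* if

$$
\frac1G\sum_kE_k\otimes E_k=\frac{2\Pi}{L(L+1)}.
$$

In that case $\sum_kE_k=(G/L)I$ and $\|X\odot X\|=2G/(L(L+1))$. Lemma 3 and (2), with $t\uparrow L/G$, give

$$
\Gamma(L,G)\ge1+\frac{L-1}{2(1-L/G)}.
$$

A SIC is a 2-design with $G=L^2$ [12], which proves sufficiency in c). For a prime power $L$, there are $L+1$ mutually unbiased bases, and their union is a 2-design with $G=L^2+L$ [13]. This proves the inequality in b). For the asymptotic formula, apply it to the largest prime not exceeding $\min\{L,\sqrt G-1\}$, and use a) and the prime number theorem.

*Step 4: A limit of extremal networks.* It remains to prove necessity in c). Since $\mathbb C^2$ contains a SIC, let $L\ge3$. Take a sequence of networks whose gains tend to $1+L/2$. By a), they eventually have exactly $L$ relays.

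The middle expression in (7) is continuous on $[0,1]$ and has its unique maximum at $t=1/L$. Hence $t_2\to1/L$, and (2) gives $t_2/t_1\to(L+1)/2$. Also $Gt_2\le\mathrm{Tr}\,S<L$, so eventually $G\le L^2$. Pass to a subsequence along which $G$ is constant and the unit vectors converge. Denote the limits by $x_k$ and their Gram matrix by $X$.

Let $B$ be optimal in (3) for $X$. If $X'$ is a Gram matrix of unit vectors and $\eta=\|X'-X\|_F$, then $B+(\beta(X)+1)\eta I$ is feasible for $X'$, since $|B_{jk}|\le\beta(X)$. Thus $\beta$ is upper semicontinuous, and $\beta(X)\ge(L+1)/2$. The map $\Lambda_0$ and Lemma 2 show that equality holds.

*Step 5: The limit is a SIC.* Substituting $\Lambda_0$ into (4) gives $1+\sum_kp_k\|y_k\|^2\le2$. Since $y_k^Hx_k^*=1$, this forces $y_k=x_k^*$ whenever $p_k>0$, and (4) is an equality for $\Lambda_0$.

Put $Z=\sum_kp_kE_k\otimes E_k$. Applied to the maps $Y\mapsto VYV^H$, (4) says that

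$$
N=\frac2{L+1}\,I\otimes D-Z^T\succeq0.
$$

Equality for $\Lambda_0$ means that $N$ annihilates every $\mathrm{vec}(K_{\ell m})$. These vectors span the symmetric subspace, so

$$
\frac2{L+1}(I\otimes D)\Pi=Z^T\Pi=Z^T.
$$

The right side is Hermitian. Hence $I\otimes D$ commutes with $\Pi$, and so with the swap $2\Pi-I$. This gives $I\otimes D=D\otimes I$, whence $D=I/L$ and $Z=2\Pi/(L(L+1))$.

Thus the $x_k$ form a weighted 2-design with at most $L^2$ elements. Such a design is a SIC [14]; we recall the argument. A partial trace gives

$$
\sum_kp_k\mathrm{Tr}(E_kY)E_k=\frac{Y+\mathrm{Tr}(Y)I}{L(L+1)}.
$$

The right side is an invertible function of $Y$. So $G=L^2$, all $p_k$ are positive, and the $E_k$ form a basis of the $L\times L$ matrices. Taking $Y=I$ gives $I=L\sum_kp_kE_k$. Taking $Y=E_j$ and comparing the coefficients of $E_k$ for $k\ne j$ then gives $|x_j^Hx_k|^2=1/(L+1)$. ∎

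### E. Proof of Proposition 1

*Step 1:* Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $S$ spanning its range, so that $d\le\min\{L,G\}$. The CP map $\Lambda(Y)=\sum_j(u_j^HYu_j)u_j^*u_j^T$ satisfies $\Lambda(I)\preceq I$ and $\Lambda(S)=S^T$. By Cauchy–Schwarz, $\Lambda(E_k)\succeq E_k^T/d$. Lemma 1 and Theorem 1 give $t_2/t_1\le\min\{d,1/t_2\}$. Using (2) separately for $t_2\le1/d$ and $t_2\ge1/d$, we get $v_2/v_1\le1+d$.

*Step 2:* For small $\delta>0$, put $\Delta=\mathrm{Diag}(\delta,\dots,\delta^L)$, $\eta=\delta^L/\sqrt L$ and $z_k=(e^{\pi\mathrm ik\ell/L})_{\ell=1}^L$. For $k=1,\dots,L$, take

$$
a_k=\eta\Delta z_k,\quad g_k=\eta^{-1}\Delta^{-1}z_k^*,\qquad a_{L+k}=\delta^{2k}e_k,\quad g_{L+k}=L\delta^{-2k}e_k.
$$

Then $\Delta^4\preceq S\prec I$ and $S_{\ell\ell}\le2\delta^{4\ell}$. Impose $\mathrm{Tr}\,\Phi(I)\le\epsilon L$ and the signal-only constraints $\Phi(S)_{\ell\ell}\le2\epsilon\delta^{4\ell}$. The map $\Phi(Y)=\epsilon Y^T$ is feasible and gives every user signal power $\epsilon L^2$. So $t_2\ge\epsilon L^2(1-o(1))$ as $\epsilon\to0$ with $\delta$ fixed.

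*Step 3:* For a feasible CP map, the constraints imply

$$
\sum_r|(V_r)_{\ell m}|^2\le\epsilon\min\{L,\,2\delta^{4(\ell-m)}\}.
$$

Put $U_r=\Delta^{-1}V_r\Delta$, whose entries are $\delta^{m-\ell}(V_r)_{\ell m}$. Then $\sum_r|(U_r)_{\ell m}|^2=O(\epsilon\delta^2)$ for $\ell\ne m$, while $\sum_{r,\ell}|(U_r)_{\ell\ell}|^2\le\epsilon L$. The vectors $z_k\odot z_k$ are orthogonal with squared norm $L$. Hence the first $L$ users have total signal power

$$
\sum_{k\le L}\sum_r|z_k^TU_rz_k|^2\le\epsilon L^2(1+O(\delta)),
$$

with an implied constant depending only on $L$. Thus $t_1\le\epsilon L(1+O(\delta))$. Since $v_2/v_1\ge t_2/t_1$, letting $\epsilon\to0$ and then $\delta\to0$ completes the proof. ∎

## References

[1] S. X. Wu, A. M.-C. So, J. Pan, and W.-K. Ma, "Semidefinite relaxation and approximation analysis of a beamformed Alamouti scheme for relay beamforming networks," arXiv:1603.05680, Mar. 2016.

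[2] Z.-Q. Luo, W.-K. Ma, A. M.-C. So, Y. Ye, and S. Zhang, "Semidefinite relaxation of quadratic optimization problems," *IEEE Signal Process. Mag.*, vol. 27, no. 3, pp. 20–34, 2010.

[3] S. X. Wu, W.-K. Ma, and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," *IEEE Trans. Signal Process.*, vol. 61, no. 17, pp. 4230–4245, 2013.

[4] A. Schad, K. L. Law, and M. Pesavento, "Rank-two beamforming and power allocation in multicasting relay networks," *IEEE Trans. Signal Process.*, vol. 63, no. 13, pp. 3435–3447, 2015.

[5] F. Buscemi, G. M. D'Ariano, P. Perinotti, and M. F. Sacchi, "Optimal realization of the transposition maps," *Phys. Lett. A*, vol. 314, p. 374, 2003.

[6] A. Kalev and J. Bae, "Optimal approximate transpose map via quantum designs and its applications to entanglement detection," arXiv:1303.3096, 2013.

[7] A. Chefles, R. Jozsa, and A. Winter, "On the existence of physical transformations between sets of quantum states," *Int. J. Quantum Inf.*, vol. 2, pp. 11–21, 2004.

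[8] C. Fernandes, R. Wagner, L. Novo, and E. F. Galvão, "Unitary-invariant witnesses of quantum imaginarity," arXiv:2403.15066, 2024.

[9] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity," *J. Math. Phys.*, vol. 43, pp. 2097–2106, 2002.

[10] J. M. Renes, "Better bounds on optimal measurement and entanglement recovery, with applications to uncertainty and monogamy relations," arXiv:1707.01114, 2017.

[11] G. Zauner, "Quantum designs: Foundations of a noncommutative design theory," *Int. J. Quantum Inf.*, vol. 9, p. 445, 2011.

[12] J. M. Renes, R. Blume-Kohout, A. J. Scott, and C. M. Caves, "Symmetric informationally complete quantum measurements," *J. Math. Phys.*, vol. 45, p. 2171, 2004.

[13] A. Klappenecker and M. Rötteler, "Mutually unbiased bases are complex projective 2-designs," arXiv:quant-ph/0502031, 2005.

[14] A. J. Scott, "Tight informationally complete quantum measurements," *J. Phys. A*, vol. 39, p. 13507, 2006.

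[15] I. Van Loo and F. Oggier, "Real fiducial vectors only exist in dimensions $d\equiv3\pmod4$," arXiv:2610.13168, 2026.
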